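# Bulk Universality for Neural Networks via the Resolvent Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local eigenvalue statistics of the random feature matrix $M=\frac1m YY^\top$, where $Y=f(WX+B)$, or the output of a deeper network, is computed from $m$ Gaussian data vectors and the width is proportional to $m$. We prove that at every fixed energy in the bulk the rescaled eigenvalues converge to the $\mathrm{Sine}_1$ process of the Gaussian orthogonal ensemble. The only assumption on the network is that it is a Lipschitz map. The weights may be random, deterministic or shared between layers, and the biases are arbitrary. Piccolo and Schröder found that an additive bias obstructs the preservation of the singular value distribution from layer to layer. Our result shows that on the scale of individual eigenvalues there is no such obstruction. The proof uses neither Dyson Brownian motion nor moment matching. We show that a finite block of the resolvent is invariant in law under two different copies of the orthogonal group, and that this symmetry determines the eigenvalue process.

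## 1 Introduction

A neural network maps each data vector to a vector of features, and the spectrum of the feature covariance governs both the conditioning of the network and the performance of a linear read-out. For one hidden layer the relevant matrix is

$$M=\frac1m YY^\top,\qquad Y=f\Big(\frac{WX}{\sqrt{n_0}}+B\Big),\tag{1.1}$$

where $X\in\mathbb R^{n_0\times m}$ contains the data, $W\in\mathbb R^{n\times n_0}$ contains the weights, every column of $B$ equals the bias vector, and $f$ acts entry-wise.

When all dimensions are proportional, the global eigenvalue distribution of $M$ is well understood. Pennington and Worah [22] found a quartic equation for its Stieltjes transform in the Gaussian bias-free case, and Benigni and Péché [6] extended it to other entry distributions. Louart, Liao and Couillet [18] treated deterministic data, Adlam, Levinson and Pennington [1] included biases, and Fan and Wang [15] considered several layers. Seddik et al. [25] studied general Lipschitz images of Gaussian vectors.

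Piccolo and Schröder [23] viewed $Y$ as a matrix with *cycle correlations*: the joint cumulant of $2k$ entries arranged along a cycle has order $n_0^{1-k}$, and cycles of every length contribute to the limit (see also [28]). They pointed out that these correlations are much stronger than those allowed in the theory of correlated random matrices. They also showed that, in the presence of a Gaussian bias, no non-constant activation removes them. This rules out the mechanism by which the *isospectral* activations of [22] preserve the Marchenko–Pastur law through the layers.

These observations raise the question of whether cycle correlations also change the statistics of individual eigenvalues. According to the Wigner–Dyson–Mehta universality conjecture they should not, and there is numerical evidence for related matrices arising in deep learning [5]. Bulk universality is known for covariance matrices with independent entries [13, 24, 30], at fixed energy for Wigner matrices [8, 17], and for matrices with decaying correlations [3, 12]. For non-linear models, Fan, Ma, Paquette and Wang [14] recently proved optimal local laws, which describe the spectrum on scales above the eigenvalue spacing. To our knowledge, the bulk statistics of (1.1) were not known even for $f=\tanh$, $B=0$ and Gaussian $W,X$. The usual strategy adds a small Gaussian component to the matrix and removes it by an entry-wise comparison. The second step is hard to carry out here, since for $n_0<n$ the columns of $Y$ lie on a set of lower dimension.

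In this paper we prove bulk universality at fixed energy whenever the columns of $Y$ are independent copies of a Lipschitz function of a Gaussian vector. Section 2 states the results, Section 3 outlines the argument, and the appendices contain the complete proofs. The idea is to evaluate the resolvent, at a real energy, on $q$ fresh samples. The resulting $q\times q$ matrix is asymptotically invariant under $O(q)$. If one of these samples is added to $M$, the Cayley transform of this matrix is rotated by a phase in one coordinate, and we show that the result is again invariant under $O(q)$. The two invariances force the Cayley transform to follow the circular orthogonal ensemble, from which the eigenvalue process can be read off.

Several ingredients have precedents. Tao and Vu [29] recovered the smallest singular values of a matrix from a small sample of its inverse. Cauchy laws for resolvents appear in [2, 9], their relation to sine processes and circular ensembles in [7, 20], and the Markov chain of rank-one updates in [19]. Our eigenvector estimate follows the self-improving scheme of [11], our local law descends through the scales as in [10], and Stein kernels [21] replace the cumulant expansion of [23]. We are not aware of an earlier use of the two invariances to prove universality.

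## 2 Model and main results

Fix $c\in(0,1)$. Let $x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^{n_0}$, and let $\Phi\colon\mathbb R^{n_0}\to\mathbb R^n$ be deterministic. The dimensions and the map depend on $m$. We assume that

$$|\Phi(x)-\Phi(x')|\le c^{-1}|x-x'|\quad\text{for all }x,x',\qquad c\le n/m\le c^{-1}.\tag{2.1}$$

We set $y_j=\Phi(x_j)$, $Y=(y_1,\dots,y_m)$ and $M=\frac1mYY^\top$. The eigenvalues of $M$ are denoted by $\lambda_\alpha$, and orthonormal eigenvectors by $u_\alpha$. Let $\bar y$ and $\Sigma$ be the mean and covariance of $y_1$. The Poincaré inequality gives $\|\Sigma\|\le c^{-2}$. We make no assumption on $\bar y$, and $\Sigma$ may be singular.

We recall the global law. Let $\gamma>0$ and let $\nu$ be a compactly supported probability measure on $[0,\infty)$. For $\Im z>0$ the self-consistent equation

$$s=1-\gamma-\gamma z\int\frac{\nu(\mathrm d\lambda)}{s\lambda-z}\tag{2.2}$$

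has a unique solution $s(z)$ with $\Im(-s/z)>0$. At this solution, the integral is the Stieltjes transform of a probability measure $\mu_{\gamma,\nu}$ [26]. The function $s$ extends continuously to $(0,\infty)$, where $\mu_{\gamma,\nu}$ has the density $\rho(E)=-\Im s(E)/(\pi\gamma E)$ [27].

Suppose that $n/m\to\gamma$ and that the spectral distribution of $\Sigma$ converges to $\nu$. Then the spectral distribution of $M$ converges to $\mu_{\gamma,\nu}$ in probability. This is the theorem of Bai and Zhou [4] applied to the vectors $y_j-\bar y$; the mean is a finite-rank perturbation. Their hypothesis, that quadratic forms with bounded matrices have variance $o(m^2)$, follows from Lemma 3.1 below.

Let $s_m,\rho_m$ be the above functions for $\gamma=n/m$ and $\nu$ equal to the spectral distribution of $\Sigma$. We call $E_m$ a *bulk energy* if

$$c\le E_m\le c^{-1},\qquad \rho_m(E_m)\ge c.$$

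The circular orthogonal ensemble $\mathrm{COE}(q)$ is the law of $UU^\top$ for Haar distributed $U\in U(q)$. Its eigenangles in $(-\pi,\pi]$, multiplied by $q/2\pi$, converge to a translation-invariant point process of unit intensity. This process is called $\mathrm{Sine}_1$, and it is also the bulk limit of the Gaussian orthogonal ensemble [16].

**Theorem 2.1 (Bulk universality).** *Assume (2.1) and let $E_m$ be bulk energies. Then, in distribution for the vague topology,*

$$\sum_\alpha\delta_{\,n\rho_m(E_m)(\lambda_\alpha-E_m)}\longrightarrow \mathrm{Sine}_1\qquad\text{as }m\to\infty.\tag{2.3}$$

*The correlation functions of every order converge against continuous, compactly supported test functions.*

The proof relies on an equidistribution property of the eigenvectors. Put $\Pi_m=(s_m(E_m)\Sigma-E_m)^{-1}$.

**Theorem 2.2 (Eigenvector equidistribution).** *Under the same assumptions, for every fixed $K$,*

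$$\sup_{\|A\|\le1}\ \mathbf E\sum_{|\lambda_\alpha-E_m|,\,|\lambda_\beta-E_m|\le K/m}\Big|u_\alpha^\top Au_\beta-\delta_{\alpha\beta}\frac{\operatorname{Tr}A\,\Im\Pi_m}{\operatorname{Tr}\Im\Pi_m}\Big|^2\longrightarrow0,$$

*where the supremum is over deterministic $n\times n$ matrices.*

**Remark 2.3.**

(i) There is no averaging over the energy in (2.3).

(ii) The data may be any Lipschitz image of a Gaussian vector, since this map can be absorbed into $\Phi$. Examples are correlated Gaussian data, data with i.i.d. uniform entries, and the output of a generative network.

(iii) The matrices $YY^\top$ and $Y^\top Y$ have the same non-zero eigenvalues. Theorem 2.1 therefore also covers the model of [18], in which the data matrix is deterministic with bounded norm and the weights are Lipschitz functions of Gaussians.

### 2.1 Additive bias case

Random weights and biases are handled by conditioning.

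**Corollary 2.4.** *Let $\Phi$ be random and independent of the data, and suppose that (2.1) holds with probability tending to one.*

*(a) If $E_m$ depends only on $\Phi$ and is a bulk energy with probability tending to one, then (2.3) holds.*

*(b) Suppose that the spectral distribution of $M$ converges in probability to a deterministic measure $\mu$. Then $\mu$ has a continuous density $\rho$ on $(0,\infty)$, and $\sum_\alpha\delta_{n\rho(E)(\lambda_\alpha-E)}\to\mathrm{Sine}_1$ for every $E>0$ with $\rho(E)>0$.*

The model (1.1) with Gaussian data corresponds to $\Phi(x)=f(Wx/\sqrt{n_0}+b)$. If the dimensions are proportional and $W$ has i.i.d. centred entries with finite fourth moment, then $\|W\|/\sqrt{n_0}$ is bounded with probability tending to one [31]. Corollary 2.4 thus applies to every Lipschitz $f$, including ReLU, and to every bias distribution.

**Remark 2.5.** For Gaussian bias, $\rho$ should be computed from (2.2) or as in [1], rather than from the quartic equation with averaged parameters in [23, Theorem 2.5]. For weights of unit variance, the diagonal entries of $\Sigma$ are close to $\operatorname{Var}_g f(g+b_i)$ with $g\sim\mathcal N(0,1)$. Their variation with $i$ enters the second moment of the limit and is lost by averaging. Our proofs do not use this remark.

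### 2.2 Multiple layers

Consider a network of fixed depth and proportional widths $n_l$,

$$Y^{(l+1)}=f\big(W^{(l)}Y^{(l)}/\sqrt{n_l}+B^{(l)}\big),\qquad Y^{(0)}=(x_1,\dots,x_m).$$

Every layer is a Lipschitz function of the input, applied column by column. Corollary 2.4 therefore gives the following.

**Corollary 2.6 (Local isospectrality).** *Let $f$ be Lipschitz. Let the weights and biases be independent of the data, with $\|W^{(l)}\|\le C\sqrt{n_l}$ with probability tending to one. Then, for every $l\ge0$, the local statistics of $\frac1mY^{(l)}(Y^{(l)})^\top$ at its bulk energies converge to $\mathrm{Sine}_1$.*

The layers may share their weights, and the network may have been trained on an independent data set. The activation and the bias enter the bulk statistics only through the density.

## 3 Outline of proof of Theorems 2.1 and 2.2

By passing to subsequences (Appendix C), we may assume that

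$$n/m\to\gamma,\quad \text{the spectral distribution of }\Sigma\to\nu,\quad E_m\to E>0,\quad \Im s<0,\tag{S}$$

where $s=s(E)$. Define

$$\Pi=(s\Sigma-E)^{-1},\quad \zeta=\lim\tfrac1m\operatorname{Tr}\Pi,\quad t=\lim\tfrac1m\operatorname{Tr}\Sigma\Pi,\quad \langle A\rangle=\frac{\operatorname{Tr}A\,\Im\Pi}{\operatorname{Tr}\Im\Pi}.$$

Constants $C$ may depend on $c$ and on these limits. We have $|s\lambda-E|\ge(1+\lambda)/C$ for $\lambda\ge0$, and $\Im\Pi=|\Im s|\,\Sigma|\Pi|^2$. Equation (2.2) and its imaginary part give the first two statements in

$$1-s=\gamma+E\zeta=st,\qquad \tfrac Em\operatorname{Tr}\Sigma|\Pi|^2\to1,\qquad \lim\tfrac Em\operatorname{Tr}\Sigma\Pi^2\ne1.\tag{3.1}$$

The third holds because $\Re(1-\frac Em\operatorname{Tr}\Sigma\Pi^2)=\frac{2E}m\operatorname{Tr}\Sigma(\Im\Pi)^2+o(1)$ has a positive limit. It says that $s$ is a simple root of (2.2) at $z=E$.

We work in microscopic units:

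$$H=YY^\top-mE_m,\qquad G(w)=(H-w)^{-1},\qquad P_K=\mathbf 1(|H|\le K),\qquad P_K^\perp=I-P_K.$$

Thus $(M-z)G(w)=I/m$ for $z=E_m+w/m$. Let $H^{(k)}$ be $H$ with the last $k$ samples removed, and write $H'=H^{(1)}$. Their resolvents are $G^{(k)}$ and $G'$. Adding or removing a fixed number of samples, with $mE_m$ unchanged, preserves (S), $s$ and $\Pi$. All results below therefore apply to these matrices as well. For $y=y_m$ the Sherman–Morrison formula reads

$$G=G'-r\,G'yy^\top G',\qquad Gy=r\,G'y,\qquad r=\frac1{1+y^\top G'y}=1-y^\top Gy.\tag{3.2}$$

The limit $m\to\infty$ is always taken first. We write $[Z]_p=\limsup_m(\mathbf E|Z|^p)^{1/p}$, and $Z=o(1)$ if $[Z]_p=0$ for every $p$. The first lemma contains everything we use about the law of $y$.

**Lemma 3.1 (Integration by parts).** *Let $y=\Phi(x)$ and $\mathring y=y-\bar y$, and let $A$ be deterministic.*

*(i) $\mathbf E|A\mathring y|^p+\mathbf E|\mathring y^\top A\mathring y-\operatorname{Tr}A\Sigma|^p\le C_p\|A\|_F^p$ for all $p\ge1$.*

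*(ii) There is a matrix $\tau=\tau(x)$ with $\|\tau\|\le C$ and $\mathbf E\tau=\Sigma$ such that $\mathbf E[\mathring y\,\varphi(y)]=\mathbf E[\tau\nabla\varphi(y)]$ for all smooth $\varphi$ with polynomially bounded gradient.*

*(iii) $\mathbf E|\operatorname{Tr}A(\tau-\Sigma)|^2\le C\|A\|_F^2$.*

Next we need a weak local law that holds down to the eigenvalue spacing, and a bound that disposes of the mean.

**Lemma 3.2.** *For $K\ge1$ and every deterministic sequence of matrices with $\|A\|\le1$,*

$$\big[\operatorname{Tr}AG(\mathrm iK)-\tfrac1m\operatorname{Tr}A\Pi\big]_p+[r(\mathrm iK)-s]_p\le C_pK^{-1/4}.$$

Since $\|G(\mathrm iK)\|_F^2=K^{-1}\Im\operatorname{Tr}G(\mathrm iK)$ and $|G(\mathrm i)y_m|^2=-\Im r(\mathrm i)$, this implies

$$[\operatorname{Tr}P_K]_p\le C_pK,\qquad \big[\|G(\mathrm iK)\|_F^2+\|G(\mathrm i)P_K^\perp\|_F^2\big]_p\le \frac{C_p}K,\qquad \big[|G(\mathrm i)y_m|\big]_p\le C_p.\tag{3.3}$$

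**Lemma 3.3.** *We have $a^\top|G(\mathrm i)|a=o(1)$ for $a=\bar y$ and for every bounded deterministic sequence of real vectors $a$.*

These lemmas yield Theorem 2.2 (Appendix B), which is then used to compare samples with Gaussian test vectors. By (3.3) we may pass to a subsequence along which the eigenvalue process of each $H^{(k)}$, $k\ge0$, converges in law. The limits have at most countably many fixed atoms. We fix $\omega\in\mathbb R$ that is not one of them, so that $\|G^{(k)}(\omega)\|$ is bounded in probability. Set

$$\mathsf G^{(k)}[a_1,\dots,a_q]=\big(a_i^\top G^{(k)}(\omega)a_j\big)_{i,j\le q},\qquad \mathsf G=\mathsf G^{(0)},$$

$$\sigma^2=\lim\langle\Sigma\rangle=\Im t/\Im\zeta,\qquad d=t-\sigma^2\zeta\in\mathbb R.$$

Let $g_1,g_2,\dots$ be standard Gaussian vectors in $\mathbb R^n$, independent of each other and of the samples. We write $\approx$ when the bounded-Lipschitz distance between two laws tends to zero.

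**Proposition 3.4 (Samples as test vectors).** *Fix $q\ge1$ and $k\ge0$.*

*(a) For samples that do not enter the matrix,*

$$\mathsf G^{(k)}[y_{m-k+1},\dots,y_{m-k+q}]\approx\sigma^2\,\mathsf G^{(k)}[g_1,\dots,g_q]+dI.$$

*(b) If only the first sample enters the matrix, then with $\Delta=\operatorname{diag}(\sqrt E,\sigma,\dots,\sigma)$,*

$$\mathsf G[y_m,\dots,y_{m+q-1}]\approx\Delta\,\mathsf G[g_1,\dots,g_q]\,\Delta+\operatorname{diag}(\gamma,d,\dots,d).$$

For $k=1$ the two left-hand sides are related by (3.2). This produces the second invariance in the next statement.

**Proposition 3.5 (Two invariances determine the law).** *Let $Z_q$ be the leading $q\times q$ blocks of an infinite random real symmetric matrix, and put $S_q=(I+\mathrm iZ_q)(I-\mathrm iZ_q)^{-1}$. Let $\theta\in(0,\pi)$ and $U_\theta=\operatorname{diag}(e^{-\mathrm i\theta},1,\dots,1)$. Suppose that for every $q$ the law of $S_q$ is invariant under $S\mapsto USU^\top$, for all $U$ in $O(q)$ and all $U$ in $U_\theta O(q)U_\theta^{-1}$. Then $S_q$ has law $\mathrm{COE}(q)$ for every $q$.*

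Theorem 2.1 follows by letting $q\to\infty$. In logical order, the results are Lemmas 3.1, 3.2 and 3.3, Theorem 2.2, Propositions 3.4 and 3.5, and Theorem 2.1.

## 4 Conclusion

Non-linearities and biases deform the global spectrum of a network but leave its local bulk statistics unchanged. The argument needs only qualitative estimates on the microscopic scale, which is why it tolerates arbitrary Lipschitz dependence within a sample. It gives no rate of convergence. It also does not treat the spectral edges, non-Lipschitz activations, or the case in which both data and weights are discrete.

## Broader impact

This work is mathematical, and we foresee no direct societal consequences.

## References

[1] B. Adlam, J. Levinson and J. Pennington, *A random matrix perspective on mixtures of nonlinearities in high dimensions*, AISTATS (2022), arXiv:1912.00827.

[2] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields **163** (2015).

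[3] O. Ajanki, L. Erdős and T. Krüger, *Stability of the matrix Dyson equation and random matrices with correlations*, Probab. Theory Related Fields **173** (2019).

[4] Z. Bai and W. Zhou, *Large sample covariance matrices without independence structures in columns*, Statist. Sinica **18** (2008).

[5] N. Baskerville, D. Granziol and J. Keating, *Appearance of random matrix theory in deep learning*, Physica A **590** (2022).

[6] L. Benigni and S. Péché, *Eigenvalue distribution of some nonlinear models of random matrices*, Electron. J. Probab. **26** (2021).

[7] A. Borodin and G. Olshanski, *Infinite random matrices and ergodic measures*, Comm. Math. Phys. **223** (2001).

[8] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, *Fixed energy universality for generalized Wigner matrices*, Comm. Pure Appl. Math. **69** (2016).

[9] P. Brouwer, *Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads*, Phys. Rev. B **51** (1995).

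[10] C. Cacciapuoti, A. Maltsev and B. Schlein, *Bounds for the Stieltjes transform and the density of states of Wigner matrices*, Probab. Theory Related Fields **163** (2015).

[11] G. Cipolloni, L. Erdős and D. Schröder, *Eigenstate thermalization hypothesis for Wigner matrices*, Comm. Math. Phys. **388** (2021).

[12] L. Erdős, T. Krüger and D. Schröder, *Random matrices with slow correlation decay*, Forum Math. Sigma **7** (2019).

[13] L. Erdős, B. Schlein, H.-T. Yau and J. Yin, *The local relaxation flow approach to universality of the local statistics for random matrices*, Ann. Inst. Henri Poincaré Probab. Stat. **48** (2012).

[14] Z. Fan, R. Ma, E. Paquette and Z. Wang, *Anisotropic local law for non-separable sample covariance matrices* (2026), arXiv:2602.17960.

[15] Z. Fan and Z. Wang, *Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks*, NeurIPS (2020).

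[16] P. Forrester, *Log-Gases and Random Matrices*, Princeton University Press (2010).

[17] B. Landon, P. Sosoe and H.-T. Yau, *Fixed energy universality of Dyson Brownian motion*, Adv. Math. **346** (2019).

[18] C. Louart, Z. Liao and R. Couillet, *A random matrix approach to neural networks*, Ann. Appl. Probab. **28** (2018).

[19] J. Najnudel and B. Virág, *The bead process for beta ensembles*, Probab. Theory Related Fields **179** (2021).

[20] Yu. Neretin, *Hua-type integrals over unitary groups and over projective limits of unitary groups*, Duke Math. J. **114** (2002).

[21] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press (2012).

[22] J. Pennington and P. Worah, *Nonlinear random matrix theory for deep learning*, NeurIPS (2017).

[23] V. Piccolo and D. Schröder, *Analysis of one-hidden-layer neural networks via the resolvent method*, NeurIPS (2021), arXiv:2105.05115.

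[24] N. Pillai and J. Yin, *Universality of covariance matrices*, Ann. Appl. Probab. **24** (2014).

[25] M. Seddik, C. Louart, M. Tamaazousti and R. Couillet, *Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures*, ICML (2020).

[26] J. Silverstein, *Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices*, J. Multivariate Anal. **55** (1995).

[27] J. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, J. Multivariate Anal. **54** (1995).

[28] R. Speicher and A. Wendel, *Entrywise application of non-linear functions on orthogonally invariant matrices* (2024), arXiv:2412.06943.

[29] T. Tao and V. Vu, *Random matrices: the distribution of the smallest singular values*, Geom. Funct. Anal. **20** (2010).

[30] T. Tao and V. Vu, *Random covariance matrices: universality of local statistics of eigenvalues*, Ann. Probab. **40** (2012).

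[31] Y. Yin, Z. Bai and P. Krishnaiah, *On the limit of the largest eigenvalue of the large dimensional sample covariance matrix*, Probab. Theory Related Fields **78** (1988).

## A Proof of Theorem 2.1

### A.1 Derivation of the limiting process

Let $h_\alpha=m(\lambda_\alpha-E_m)$ be the eigenvalues of $H$. In its eigenbasis,

$$\mathsf G[g_1,\dots,g_q]=\operatorname{Tr}G(\omega)\,I+\sum_\alpha\frac{\xi_\alpha\xi_\alpha^\top-I}{h_\alpha-\omega},\tag{A.1}$$

where the $\xi_\alpha$ are i.i.d. standard Gaussian vectors in $\mathbb R^q$, independent of $H$. Given $H$, the part of the sum with $|h_\alpha|>L$ has mean square Frobenius norm

$$(q^2+q)\sum_{|h_\alpha|>L}(h_\alpha-\omega)^{-2}.\tag{A.2}$$

The trace in (A.1) is tight, by Lemma 3.2, the choice of $\omega$ and the identity $G(\omega)-G(\mathrm i)=(\omega-\mathrm i)G(\omega)G(\mathrm i)$. Along a further subsequence it converges jointly with the eigenvalue process. By (3.3) and (A.2), the matrix (A.1) then converges in law to a matrix $\mathsf M_q$ given by the same formula in terms of the limiting process.

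The $\mathsf M_q$ are the leading blocks of one infinite matrix, and their laws are invariant under orthogonal conjugation. We arrange the same convergence for every $H^{(k)}$ and denote the limit for $k=1$ by $\mathsf M'_q$. Write

$$\mathsf M_q=\Re\zeta+\Im\zeta\,Z,\qquad \mathsf M_q'=\Re\zeta+\Im\zeta\,Z'.$$

By Proposition 3.4(a), $\mathsf G^{(1)}[y_m,\dots,y_{m+q-1}]$ converges in law to $\mathsf N=\Re t+\Im t\,Z'$. The variable $r(\omega)$ is tight, by Lemma 3.2, (3.3) and the same resolvent identity. Hence $1+\mathsf N_{11}\ne0$ almost surely, and (3.2) together with Proposition 3.4(b) gives

$$\Delta\mathsf M_q\Delta+\operatorname{diag}(\gamma,d,\dots,d)\overset{\mathrm d}=\mathsf N-\frac{\mathsf Ne_1e_1^\top\mathsf N}{1+\mathsf N_{11}}.\tag{A.3}$$

Let $\theta=\arg(1+t)\in(0,\pi)$. From (3.1) we obtain

$$s=\frac{e^{-\mathrm i\theta}}{|1+t|},\qquad \gamma+E\,\Re\zeta=1-\Re s,\qquad E\,\Im\zeta=\frac{\sin\theta}{|1+t|},\qquad \sigma^2=E|1+t|^2.$$

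Put $a=\cos\theta+Z'_{11}\sin\theta$, so that $1+\mathsf N_{11}=|1+t|a$. Then (A.3) says that, jointly in law and for $i,j\ge2$,

$$Z_{11}=\frac{Z'_{11}\cos\theta-\sin\theta}a,\qquad Z_{1j}=\frac{Z'_{1j}}a,\qquad Z_{ij}=Z'_{ij}-\frac{Z'_{i1}Z'_{1j}\sin\theta}a.$$

These relations state that $(I+\mathrm iZ)\mathbb R^q=U_\theta(I+\mathrm iZ')\mathbb R^q$. Indeed, the real part of $U_\theta(I+\mathrm iZ')v$ has first coordinate $av_1+\sin\theta\sum_{j\ge2}Z'_{1j}v_j$, and its other coordinates are the $v_j$. Solving for $v_1$ shows that the imaginary part is $Z$ times the real part.

The Cayley transform $S$ of $Z$ is the unique linear map that sends $\bar\ell$ to $\ell$ for all $\ell\in(I+\mathrm iZ)\mathbb R^q$. Therefore $S\overset{\mathrm d}=U_\theta S'U_\theta^\top$, where $S'$ is the Cayley transform of $Z'$. Both $S$ and $S'$ are $O(q)$-invariant in law, so Proposition 3.5 shows that $S\sim\mathrm{COE}(q)$.

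We now let $q\to\infty$ in two ways.

First, $-\bar S$ is also distributed as $\mathrm{COE}(q)$. If $\varphi_j$ are its eigenangles, the eigenvalues of $\mathsf M_q$ are $\Re\zeta+\Im\zeta\cot(\varphi_j/2)$. The reciprocals of the eigenvalues of $\mathsf M_q/q$ thus converge to $\mathrm{Sine}_1$ dilated by $\pi/\Im\zeta$.

Second, divide the limiting version of (A.1) by $q$ and condition on the point process. By (A.2), the terms with $|h_\alpha|>L$ are small in norm for large $L$, uniformly in $q$. The remaining multiples of $I$ tend to zero. Since $\xi_\alpha^\top\xi_\beta/q\to\delta_{\alpha\beta}$, the remaining finite-rank matrix has non-zero eigenvalues tending to $(h_\alpha-\omega)^{-1}$, $|h_\alpha|\le L$. By Weyl's inequality, the reciprocals of the eigenvalues of $\mathsf M_q/q$ converge vaguely to the points $h_\alpha-\omega$.

It follows that the limiting points $(\Im\zeta/\pi)(h_\alpha-\omega)$ form a $\mathrm{Sine}_1$ process. Translation invariance removes $\omega$, and $\Im\zeta/\pi=\gamma\rho(E)$. As the initial subsequence was arbitrary, (2.3) follows. The bounds on $\operatorname{Tr}P_K$ in (3.3) give uniform integrability, and hence convergence of the correlation functions. ∎

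### A.2 Proof of Proposition 3.4

Fix $L\ge2|\omega|+1$ and split $G(\omega)=G(\omega)P_L+F$, where $F=G(\omega)P_L^\perp$. Then $|F|\le C|G(\mathrm iL)|$, so $[\|F\|_F^2]_p\le C_p/L$. Let $V$ be the matrix whose columns are the $u_\alpha$ with $|h_\alpha|\le L$. For each family of test vectors we compare the *far part*, given by $F$, and the overlaps with $V$, which determine the *near part*.

**Part (a).** It suffices to take $k=0$. We first claim that, in probability,

$$\operatorname{Tr}\Sigma F-\sigma^2\operatorname{Tr}F\to d.\tag{A.4}$$

Let $A=\Sigma-\sigma^2I$, so that $\langle A\rangle\to0$ and $\frac1m\operatorname{Tr}A\Pi\to d$. For fixed $K$ we have $F-G(\mathrm iK)=\varphi(H)$ with $|\varphi(h)|\le C_{K,L}/(1+h^2)$. Theorem 2.2 on compact windows, and (3.3) outside them, give $\operatorname{Tr}A\varphi(H)\to0$. Lemma 3.2 with $K\to\infty$ proves (A.4).

By Lemmas 3.1(i) and 3.3, the far part for $q$ fresh samples equals $(\operatorname{Tr}\Sigma F)I$ up to an error with $[\,\cdot\,]_2\le CL^{-1/2}$. Likewise the far part for the $g_i$ equals $(\operatorname{Tr}F)I$ up to such an error.

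For the near part, let $y$ be a fresh sample and $\tau$ its Stein kernel. Lemma 3.3 gives $V^\top\bar y\to0$. Since $\tau$ is bounded and independent of $H$, Theorem 2.2 and Lemma 3.1(iii) give $\mathbf E\|V^\top\tau V-\sigma^2I\|\to0$. For a real vector $v$, the function $\phi(u)=\mathbf E[e^{\mathrm iu\,v^\top V^\top\mathring y}\mid H]$ satisfies, by Lemma 3.1(ii),

$$\big|\phi'(u)+u\sigma^2|v|^2\phi(u)\big|\le|u|\,|v|^2\,\mathbf E\big[\|V^\top\tau V-\sigma^2I\|\bigm| H\big].$$

The number of columns of $V$ is tight. By Lévy's continuity theorem, the conditional law of $V^\top y$ therefore approaches $\mathcal N(0,\sigma^2I)$ in probability. Different fresh samples are independent given $H$, and the coefficients $(h_\alpha-\omega)^{-1}$ are bounded in probability. The near parts thus agree asymptotically in conditional law, while the far parts are close to the same function of $H$. Letting $L\to\infty$ proves (a).

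**Part (b).** Fix $k$ and let $Y_k=(y_{m-k+1},\dots,y_m)$. Let $\mathsf N$ be $\mathsf G^{(k)}$ evaluated on these $k$ samples and on $y_{m+1},\dots,y_{m+q-1}$. By Woodbury's identity, $\mathsf G$ evaluated on the same vectors is

$$\mathsf N-\mathsf NJ(I+J^\top\mathsf NJ)^{-1}J^\top\mathsf N,\tag{A.5}$$

where $J$ is the inclusion of the first $k$ coordinates. The inverse in (A.5) equals $I-Y_k^\top G(\omega)Y_k$.

For any function $F_0$ of $H$, exchangeability gives

$$\mathbf E|y_m^\top F_0y_{m-1}|^2\le2\,\mathbf E\|MF_0\|_F^2.\tag{A.6}$$

Taking $F_0=G(\mathrm i)$ and using Lemma 3.2, (3.3) and the resolvent identity, we see that the inverse in (A.5) is tight. The limit law of $\mathsf N$ is thus supported where the map (A.5) is continuous. By (a) this law is orthogonally invariant, and the map commutes with rotations of the first $k$ coordinates. Consequently, for an independent standard Gaussian vector $g\in\mathbb R^k$,

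$$\mathsf G[y_m,y_{m+1},\dots,y_{m+q-1}]\approx\mathsf G[Y_kg/|g|,y_{m+1},\dots,y_{m+q-1}].$$

We take the limits in the order $m\to\infty$, $k\to\infty$, $L\to\infty$. In particular, we may replace $Y_kg/|g|$ by $\hat y=Y_kg/\sqrt k$.

We use the variance bound for sampling without replacement: if $\eta_1,\dots,\eta_m$ are exchangeable random vectors, the average of $k$ of them differs from the full average by at most $\mathbf E|\eta_1|^2/k$ in mean square. The variables $|P_Ly_m|$ and $y_m^\top Fy_m$ have moments bounded in terms of $L$. This follows from Lemma 3.2 and (3.3), since $P_L$ and $|F-G(\mathrm i)|$ are at most $C_L|G(\mathrm i)|^2$.

Given the samples, $V^\top\hat y$ is centred Gaussian with covariance $k^{-1}V^\top Y_kY_k^\top V$. By the sampling bound, this covariance is within $C_L/\sqrt k$ in $L^2$ of $V^\top MV=EI+o(1)$. Moreover, $\hat y$ is independent of the fresh samples. The near part therefore has the required limit.

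Given the samples, $\hat y^\top F\hat y$ has mean $k^{-1}\operatorname{Tr}Y_k^\top FY_k$. By the sampling bound, this is within $C_L/\sqrt k$ in $L^2$ of

$$\operatorname{Tr}MF=\gamma+E\operatorname{Tr}F+o(1).$$

Here we used $MF=P_L^\perp/m+(E_m+\omega/m)F$. By the same identity and (A.6), the expected conditional variance of $\hat y^\top F\hat y$ is at most $C_L/k+C/L+o(1)$. For a fresh sample $y$, this identity and Lemma 3.3 also give

$$\mathbf E|\hat y^\top Fy|^2=\mathbf E\operatorname{Tr}(\Sigma+\bar y\bar y^\top)FMF\le C/L+o(1).$$

Together with the proof of (a), this shows that the far part is asymptotically $(\operatorname{Tr}F)\Delta^2+\operatorname{diag}(\gamma,d,\dots,d)$, as required. ∎

### A.3 Proof of Proposition 3.5

Let $q\ge2$. The unitary matrices that preserve the law of $S_q$ form a closed subgroup. Its Lie algebra contains

$$e_1e_2^\top-e_2e_1^\top\qquad\text{and}\qquad e^{-\mathrm i\theta}e_1e_2^\top-e^{\mathrm i\theta}e_2e_1^\top.$$

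As $\sin\theta\ne0$, it contains $\mathrm i(e_1e_2^\top+e_2e_1^\top)$. The orthogonal conjugates of this matrix, together with $\mathfrak{so}(q)$, span $\mathfrak{su}(q)$. The law of $S_q$ is therefore $SU(q)$-invariant.

Every symmetric unitary matrix has the form $UU^\top$ with $U$ unitary. It can thus be written as $V\operatorname{diag}(\delta,1,\dots,1)V^\top$, with $V\in SU(q)$ and $\delta$ its determinant. By invariance, $S_q$ has this form in law with $V$ Haar distributed and independent of $\delta_q=\det S_q$. The case of uniform $\delta_q$ is $\mathrm{COE}(q)$, so it remains to prove that $\delta_q$ is uniform.

The last row $v$ of $V$ is uniform on the complex unit sphere, and a square root of $\delta_q$ can be absorbed into $v_1$. Hence $b_q=(S_q)_{qq}$ is independent of $\delta_q$ and distributed as $\sum_jv_j^2$. In particular, $b_q$ is rotation invariant, with $\mathbf E|b_q|^2=2/(q+1)$ and $\mathbf E|b_q|^4=O(q^{-2})$.

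Since $I+S_q=2(I-\mathrm iZ_q)^{-1}$, Cramer's rule gives

$$1+b_q=\frac{2\det(I-\mathrm iZ_{q-1})}{\det(I-\mathrm iZ_q)},\qquad\text{hence}\qquad\delta_{q-1}=\delta_q\,e^{-2\mathrm i\arg(1+b_q)}.$$

Using $\arg(1+b)=\Im b+O(|b|^2)$, we obtain for each integer $k\ne0$

$$\mathbf E\,\delta_{q-1}^k=\big(1-2k^2/q+O_k(q^{-3/2})\big)\,\mathbf E\,\delta_q^k.$$

The product of these factors over all $q>q_0$ vanishes. Thus $\mathbf E\,\delta_{q_0}^k=0$ for all $q_0$ and all $k\ne0$. ∎

## B Proof of Theorem 2.2

Call a complex matrix $A$ *centred* if $\langle A\rangle=0$, or equivalently if $\operatorname{Tr}A\Pi=\operatorname{Tr}A\bar\Pi$. This property is preserved by transposition and by complex conjugation. In this appendix, suprema are over deterministic sequences of centred matrices with $\|A\|\le1$. Put

$$\Theta(K)=\sup\big[\|P_KAP_K\|_F\big]_2^2.$$

We must show that $\Theta\equiv0$. Consider the statement

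$$\Theta(K)\le CK^\kappa\qquad\text{for all }K\ge1.\tag{B.1}$$

It holds for $\kappa=1$ by (3.3). We prove that if it holds with some $\kappa\in[0,1]$ for every sequence satisfying (S), then it holds with $\kappa-\frac18$. After nine steps the exponent is negative. Since $\Theta$ is non-decreasing, it then vanishes.

Fix a large $K$, and let $w_2=\mathrm iK$ and $w_1=\pm\mathrm iK$. Subscripts on $G$, $G'$, $r$ and $z$ refer to these two points. Put $y=y_m$ and $R=|G'(\mathrm iK)|^{1/2}$, so that $G_j'=RU_jR$ with $U_j$ unitary. Define

$$\|S\|_K=\|RSR\|_F,\qquad \psi(S)=\max_\pm\big|\operatorname{Tr}SG'(\pm\mathrm iK)-\tfrac1m\operatorname{Tr}S\Pi\big|,$$

$$u=\sup\big[\|A\|_K\big]_2,\qquad v=\sup[\psi(A)]_2.$$

Both $u$ and $v$ are bounded, by Lemma 3.2 and the inequality $\|S\|_K\le\|S\|\,\|G_2'\|_F$. Moreover,

$$u^2\le CK^{\kappa-2}.\tag{B.2}$$

For $\kappa=1$ this follows from (3.3). For $\kappa<1$, write

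$$\|A\|_K^2=\sum_{\alpha,\beta}\frac{|A_{\alpha\beta}|^2}{|h'_\alpha-\mathrm iK|\,|h'_\beta-\mathrm iK|}$$

in the eigenbasis of $H'$, and group the terms by the dyadic size $L=2^jK$ of $\max(|h'_\alpha|,|h'_\beta|,K)$. By (B.1) for $H'$, each group contributes at most $CL^\kappa/(KL)$ to the limiting expectation, and these bounds sum to $CK^{\kappa-2}$. The sum and the limit can be interchanged: by Cauchy–Schwarz and (3.3), all groups beyond $L$ together contribute at most $CL^{-1/2}$.

### B.1 Removing one sample

Write $\mathcal X\prec\mathcal Y$ if $|\mathcal X|\le Z(\log K)^C(\mathcal Y+K^{-10})$ for some $Z$ with $[Z]_p\le C_p$ for all $p$, uniformly in $K$. Suppose that $\mathcal Y_1,\mathcal Y_2\ge0$ also have such moment bounds. Splitting according to whether $Z\le K^{1/16}$ shows that, for $a\ge0$,

$$\mathcal X\prec K^{-a}\mathcal Y_1\mathcal Y_2\quad\Longrightarrow\quad[\mathcal X]_1\le CK^{1/8-a}[\mathcal Y_1]_2[\mathcal Y_2]_2+CK^{-9}.\tag{B.3}$$

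Lemma 3.2 gives $r_j\prec1$ and $r_2-s\prec K^{-1/4}$.

Let $P=\mathbf 1(|H'|\le K^{20})$. By (3.3) and a dyadic decomposition, $[\operatorname{Tr}R^2P]_p\le C_p\log K$. Lemmas 3.1(i) and 3.3 then give $|RPy|\prec1$ and $|G'_j(I-P)y|\prec K^{-10}$. Hence

$$G_j'y=Ra_j+b_j,\qquad |a_j|\prec1,\quad|b_j|\prec K^{-10}.$$

For any bounded matrix $S$, even one that depends on $x_m$, it follows that

$$|RSG'_jy|+|y^\top G_i'SG'_jy|\prec\|S\|_K.$$

For a bounded *deterministic* matrix $B$ we do better. Lemmas 3.1(i) and 3.3 give $|RBG_j'y|\prec\|RBG_j'\|_F\le K^{-1/2}\|B\|_K$, and so

$$|RBG'_jy|+|y^\top G_i'BG'_jy|\prec K^{-1/2}\|B\|_K.$$

The same bounds hold for the transposes. Expanding each $G_j$ by (3.2), and writing a resolvent that stands between $B$ and $S$ as $RU_jR$, we obtain

$$\begin{aligned}
|y^\top G_iSG_jy|+|\operatorname{Tr}S(G_j-G_j')|&\prec\|S\|_K,\\
y^\top G_iBG_jy&\prec K^{-1/2}\|B\|_K,\\
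|y^\top G_iBG_jSG_ky|+|y^\top G_iSG_jBG_ky|&\prec K^{-1/2}\|B\|_K\|S\|_K,\\
\operatorname{Tr}G_2BG_1S-\operatorname{Tr}G_2'BG_1'S&\prec K^{-1/2}\|B\|_K\|S\|_K,\\
|\operatorname{Tr}G_2'BG_1'S|&\le\|B\|_K\|S\|_K.
\end{aligned}\tag{B.4}$$

### B.2 Derivation of the self-consistent inequalities

Let $A$ be centred with $\|A\|\le1$, and let $Q$ be the orthogonal projection onto $\bar y^\perp$. Define

$$\chi=\frac{\operatorname{Tr}A\Sigma\Pi^2}{m-E\operatorname{Tr}\Sigma\Pi^2},\qquad D=(A+E\chi)\Pi Q,\qquad T=D\tau(x_m).$$

All three are bounded, by (3.1). We have $D\bar y=0$ and $\mathbf ET=D\Sigma$. Moreover,

$$sD\Sigma-ED-E\chi=A+A_0,\qquad \tfrac1m\operatorname{Tr}D=\tfrac1m\operatorname{Tr}A\Pi+E\chi\zeta+o(1),\tag{B.5}$$

where $A_0$ is deterministic, bounded and of rank at most one. By Lemma 3.3, $A_0$ contributes $o(1)$ to every trace below.

The definition of $\chi$ gives $\frac1m\operatorname{Tr}D\Sigma\Pi=\chi+o(1)$. Since $\operatorname{Tr}A\Sigma|\Pi|^2=0$, (3.1) also gives $\frac1m\operatorname{Tr}D\Sigma\bar\Pi=\chi+o(1)$. By Lemma 3.1(iii) and boundedness, both relations hold with $T$ in place of $D\Sigma$. Thus $D\Sigma$ and $T$ are centred up to $o(1)$. As $T$ is independent of $H'$, conditioning on $x_m$ yields

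$$\big[\|S\|_K\big]_2\le Cu,\qquad[\operatorname{Tr}SG_j'-\chi]_2\le Cv\qquad\text{for }S\in\{T,D\Sigma\}.\tag{B.6}$$

All higher moments of these variables are bounded, by Lemma 3.2.

Let $\mathcal U$ be a bounded smooth matrix function of $H$ with bounded derivatives. Then $(M-z_2)G_2=I/m$ and exchangeability give

$$\mathbf E\big[z_2\operatorname{Tr}G_2\,\mathcal UD+\tfrac1m\operatorname{Tr}\mathcal UD\big]=\mathbf E\,y^\top G_2\,\mathcal UD\mathring y.$$

Write $\partial_b$ for the derivative in the $b$-th coordinate of $y$. We have $\partial_bH=e_by^\top+ye_b^\top$, and therefore

$$\partial_b(y^\top G_2)=r_2\,e_b^\top G_2-(y^\top G_2e_b)\,y^\top G_2.$$

Lemma 3.1(ii) now gives the exact identity

$$\mathbf E\big[z_2\operatorname{Tr}G_2\,\mathcal UD+\tfrac1m\operatorname{Tr}\mathcal UD\big]=\mathbf E\Big[r_2\operatorname{Tr}G_2\,\mathcal UT-y^\top G_2\,\mathcal UTG_2y+\sum_by^\top G_2(\partial_b\mathcal U)Te_b\Big].\tag{B.7}$$

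**One resolvent.** Take $w_1=-\mathrm iK$, $B=\bar A$ and $\mathcal U=FI$, where

$$F=\operatorname{Tr}BG_1-\tfrac1m\operatorname{Tr}B\bar\Pi.$$

Let $F'$ be the same expression with $G_1'$, and put

$$\mathcal E=K^{1/8}(K^{-1/4}v^2+uv+u^2)+K^{-9}.$$

The last two terms in (B.7) are $-F\,y^\top G_2TG_2y$ and $-y^\top G_2TG_1(B+B^\top)G_1y$. By (B.3), (B.4) and (B.6), their expectations are $O(\mathcal E)$ in the limit.

We split the first term as $\chi r_2F+r_2F(\operatorname{Tr}G_2T-\chi)$. By exchangeability and (3.1),

$$\mathbf E\,r_2F=\mathbf E(1-\operatorname{Tr}MG_2)F=\mathbf E(s+E\zeta-E\operatorname{Tr}G_2)F+o(1).$$

In the other summand we replace $r_2$ by $s$ and $(F,G_2)$ by $(F',G_2')$. Averaging over $x_m$ then replaces $T$ by $D\Sigma$, after which we restore $(F,G_2)$. By (B.3), (B.4) and (B.6), each replacement costs $O(\mathcal E)$. This leaves $s\,\mathbf EF(\operatorname{Tr}G_2D\Sigma-\chi)$. Collecting terms, (B.7) becomes

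$$\mathbf E\,F\Big(\operatorname{Tr}G_2(sD\Sigma-ED-E\chi)+E\chi\zeta-\tfrac1m\operatorname{Tr}D\Big)=O(\mathcal E)+o(1).$$

By (B.5), the left-hand side is $\mathbf E|F|^2+o(1)$. We also have $F-F'\prec\|B\|_K$. Applying this to $A$ and $\bar A$ and taking the supremum gives $v^2\le C\mathcal E$. For large $K$ it follows that

$$v\le CK^{1/8}u+CK^{-4}.\tag{B.8}$$

**Two resolvents.** Now let $A$ be real, and take $B=A^\top$ and $\mathcal U=BG_1$, with either sign of $w_1$. By Lemma 3.2, $\frac1m\operatorname{Tr}\mathcal UD=o(1)$. The right-hand side of (B.7) is the expectation of

$$r_2\operatorname{Tr}G_2BG_1T-y^\top G_2BG_1TG_2y-y^\top G_2BG_1T^\top G_1y-(y^\top G_2BG_1y)\operatorname{Tr}G_1T.$$

Put $\mathcal E'=K^{-1/8}u^2+K^{-3/8}uv+K^{-9}$. We again use (B.3), (B.4) and (B.6).

- The same replacements as above turn the first term into $s\,\mathbf E\operatorname{Tr}G_2BG_1D\Sigma+O(\mathcal E')$.
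- The second and third terms contribute $O(\mathcal E')$.
- In the fourth term, replacing $\operatorname{Tr}G_1T$ by $\chi$ costs $O(\mathcal E')$. Exchangeability then gives $\mathbf E\,y^\top G_2BG_1y=\mathbf E\operatorname{Tr}G_2BG_1M=E\,\mathbf E\operatorname{Tr}G_2BG_1+o(1)$.

Combining these with (B.5), (B.8) and (B.2), we find

$$\limsup_m\big|\mathbf E\operatorname{Tr}G_2A^\top G_1A\big|\le C\mathcal E'\le CK^{-1/8}u^2+CK^{-4}\le CK^{\kappa-2-1/8}.$$

Finally, $P_K\le2K\,\Im G_2$, so that

$$\|P_KAP_K\|_F^2\le4K^2\operatorname{Tr}(\Im G_2)A^\top(\Im G_2)A=2K^2\,\Re\big(\operatorname{Tr}G_2A^\top\bar G_2A-\operatorname{Tr}G_2A^\top G_2A\big).$$

Splitting a complex $A$ into real and imaginary parts gives (B.1) with exponent $\kappa-\frac18$ for large $K$. Monotonicity of $\Theta$ extends it to all $K\ge1$. ∎

## C Proofs of auxiliary results

*Reduction to (S).* Let $E_m$ be bulk energies, and abbreviate $s_m=s_m(E_m)$ and $\gamma_m=n/m$. Then $\Im s_m\le-\pi c^3$. Equation (2.2) at $E_m$ gives

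$$1-s_m=\tfrac1m\operatorname{Tr}s_m\Sigma\Pi_m,\qquad\tfrac{E_m}m\operatorname{Tr}\Sigma|\Pi_m|^2=1.$$

Separate the eigenvalues $\lambda$ of $\Sigma$ according to whether $|s_m|\lambda\ge2E_m$, and apply Cauchy–Schwarz to the others. This yields $|1-s_m|\le2\gamma_m+(2\gamma_m|s_m|)^{1/2}$, so $s_m$ is bounded.

Along a subsequence, $\gamma_m$, $E_m$, $s_m$ and the spectral distribution of $\Sigma$ all converge. The limit $s_*$ of $s_m$ solves (2.2) at $E$ and has $\Im s_*<0$. The computation following (3.1) shows that it is a simple root. By the implicit function theorem it extends to a solution near $E$ with $\Im(-s/z)>0$. Uniqueness identifies this solution with $s(z)$, so $s_*=s(E)$. Thus (S) holds, $\rho_m(E_m)\to\rho(E)$, and $\|\Pi_m-\Pi\|\to0$. ∎

*Proof of Corollary 2.4.* Every subsequence has a further subsequence along which the hypotheses hold conditionally on $\Phi$, for almost every realisation and all large $m$. Part (a) follows from Theorem 2.1 and dominated convergence.

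For (b), fix such a realisation. Along any subsequence on which $n/m$ and the spectral distribution of $\Sigma$ converge, the global law gives $\mu=\mu_{\gamma,\nu}$. Hence $\mu$ has a continuous density on $(0,\infty)$, and $\rho(E)>0$ means that (S) holds with $E_m=E$. The proof in Appendix A uses only (2.1) and (S), so it gives the conditional convergence. Dominated convergence completes the proof. ∎

*Proof of Lemma 3.1.* We may take $A$ real. We use the Gaussian Poincaré inequality $\mathbf E|\varphi-\mathbf E\varphi|^p\le C_p\mathbf E|\nabla\varphi|^p$. The function $x\mapsto|A\mathring y|$ is $C\|A\|$-Lipschitz and has mean at most $C\|A\|_F$. The gradient of $\mathring y^\top A\mathring y$ is bounded by $C(|A\mathring y|+|A^\top\mathring y|)$. This proves (i).

Let $J$ be the Jacobian of $\Phi$, let $x'$ be an independent copy of $x$, and put

$$x_u=ux+\sqrt{1-u^2}\,x',\qquad\tilde J(x)=\int_0^1\mathbf E_{x'}J(x_u)\,\mathrm du.$$

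The Gaussian covariance identity [21] states that $\mathbf E[\mathring y\,\phi(x)]=\mathbf E[\tilde J\nabla\phi]$ for $\phi$ in the Gaussian Sobolev space. Taking $\phi=\varphi\circ\Phi$ proves (ii) with $\tau=\tilde JJ^\top$.

For (iii), let $\delta(v)=x^\top v-\operatorname{div}v$ be the Gaussian divergence. It satisfies $\mathbf E\,\delta(v)^2\le\mathbf E|v|^2+\mathbf E\|\nabla v\|_F^2$ [21]. The covariance identity says that the rows of $\tilde J$ have divergences equal to the coordinates of $\mathring y$. For $v=\tilde J^\top A^\top\mathring y$, the product rule therefore gives

$$\delta(v)=\mathring y^\top A\mathring y-\operatorname{Tr}A\tau.$$

For a fixed vector $a$, Gaussian integration by parts in $x'$ yields

$$\frac{\partial}{\partial x^{(k)}}\big(\tilde J^\top a\big)=\int_0^1\frac u{\sqrt{1-u^2}}\,\mathbf E_{x'}\big[x'^{(k)}J(x_u)^\top a\big]\,\mathrm du,$$

where $x^{(k)}$ denotes the $k$-th coordinate. By Bessel's inequality, $\|\nabla(\tilde J^\top a)\|_F\le C|a|$ at every point. Hence $|v|+\|\nabla v\|_F\le C(\|A\|_F+|A^\top\mathring y|)$, and (iii) follows from (i). ∎

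*A bound on the mean.* Put $N=(I+\bar y\bar y^\top)^{1/2}$ and $M'=M-y_my_m^\top/m$. Let $\tilde y$ be the average of $y_1,\dots,y_{m-1}$. Since $\tilde y\tilde y^\top\le2M'$, we have

$$N^2\le\beta(I+M'),\qquad\beta=4+2|\tilde y-\bar y|^2.$$

All moments of $\beta$ are bounded, by Lemma 3.1(i) and the Marcinkiewicz–Zygmund inequality. By the spectral theorem, for $\Im w>0$ and $|w|\le3m$,

$$\|NG'(w)N\|\le\big\|N|G'(w)|N\big\|\le\beta\big\|(I+M')G'(w)\big\|\le\frac{C\beta}{\Im w}.\tag{C.1}$$

*Proof of Lemma 3.3.* It suffices to prove the statement for $G'$. Let $w=\mathrm iK$, $y=y_m$ and $\Gamma=\mathbf Eyy^\top$. Exchangeability gives $\mathbf EMG=\mathbf E\,ryy^\top G'$. Together with (3.2) and $(M-z)G=I/m$, this yields

$$(s\Gamma-z)\,\mathbf EG'=\frac Im-\mathbf E(r-s)yy^\top G'-z\,\mathbf E\,rG'yy^\top G'.$$

Since $N^2\le I+\Gamma$, we have $\|N(s\Gamma-z)^{-1}N\|\le C$ for large $m$. For a unit vector $b$ independent of $y$, all moments of $b^\top N^{-1}y$ are bounded. Multiply the identity by $N^{-1}$ on the left and by $N$ on the right, and test it against unit vectors. Hölder's inequality, Lemma 3.2 and (C.1) give

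$$\limsup_m\|N\,\mathbf EG'(\mathrm iK)\,N\|\le CK^{-5/4}.$$

The vectors in the lemma satisfy $|N^{-1}a|\le C$. Since $|G'(\mathrm i)|^2\le K\,\Im G'(\mathrm iK)$, we obtain $\limsup_m\mathbf E|G'(\mathrm i)a|^2\le CK^{-1/4}$ for every $K$. The limit is therefore zero.

Finally, $|G'(\mathrm i)|\le C(K|G'(\mathrm i)|^2+|G'(\mathrm iK)|)$. By (C.1), it follows that $[a^\top|G'(\mathrm i)|a]_1\le C/K$ for every $K$. This gives convergence in $L^1$, and (C.1) extends it to every $L^p$. ∎

## D Concentration inequality

*Proof of Lemma 3.2.* Let $G^{[j]}$ be the resolvent without the $j$-th sample, and let $r_j$ and $\beta_j$ be the corresponding versions of $r$ and $\beta$. Put

$$\hat s=\frac1m\sum_jr_j=1-\frac nm-z\operatorname{Tr}G,\qquad\hat t=\operatorname{Tr}\Sigma G.$$

With $Q$ the projection onto $\bar y^\perp$, define for bounded $B$

$$\varepsilon_j=y_j^\top G^{[j]}y_j-\hat t,\qquad\varepsilon_j(B)=y_j^\top G^{[j]}BQy_j-\operatorname{Tr}B\Sigma G.$$

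Assume $\Im w\ge\frac12$ and $|w|\le3m$. Taking the trace of $BQ(M-z)G=BQ/m$ and using (3.2) gives

$$\operatorname{Tr}B(\hat s\Sigma-z)G-\frac1m\operatorname{Tr}B=-\frac1m\sum_jr_j\varepsilon_j(B)+O\Big(\frac1{\Im w}\Big),\qquad r_j=\frac1{1+\hat t+\varepsilon_j}.\tag{D.1}$$

These identities are algebraic, so $B$ may be random in them.

The matrix $G-G^{[j]}$ has rank at most one and norm at most $2/\Im w$. For deterministic $B$, Lemma 3.1(i) and (C.1) therefore bound the $L^p$-norms of $\varepsilon_j$ and $\varepsilon_j(B)$, conditionally on the other samples, by

$$C_p\big(\|G^{[j]}(w)\|_F+\beta_j/\Im w\big).\tag{D.2}$$

**Step 1: a bound on all scales.** Put $\delta_0=|\Im s|/4$ and $B_\xi=B(\xi\Sigma-E_m)^{-1}$. Define

$$Z_j=1+\sup\frac{K^{1/4}\big(|\varepsilon_j|+|\varepsilon_j(B_\xi)|\big)}{(1+\Im\operatorname{Tr}G^{[j]})^{1/2}},$$

where the supremum is over $w=\mathrm iK$ with $1\le K\le m$, over $|\xi-s|\le\delta_0$, and over $B\in\{I,\Sigma,A\}$.

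The errors are holomorphic in $(w,\xi)$. For $K\in[2^k,2^{k+1}]$, apply Cauchy's formula on the circles $|w-3\cdot2^{k-1}\mathrm i|=2^k$ and $|\xi-s|=2\delta_0$. On the first circle, $\|G^{[j]}(w)\|_F^2\le C2^{-k}\,\Im\operatorname{Tr}G^{[j]}(\mathrm iK)$ for every such $K$. By (D.2), this range of $K$ contributes at most $C_p2^{-k/4}$ to the $L^p$-norm of $Z_j$. Summing over $k$, we see that $Z_j$ and $\Xi=\frac1m\sum_jZ_j^5$ have bounded moments of all orders.

**Step 2: the initial scale.** Let $\Lambda(K)=|\hat s-s|+|\hat t-t|$, evaluated at $w=\mathrm iK$. We fix a small $\delta\le\delta_0$, and then a small $\eta\in(0,1)$ depending on $\delta$.

At $K=\eta m$ the global law gives $\hat s\to s(E+\mathrm i\eta)$ in probability. Also $r_j=-z\,[(Y^\top Y/m-z)^{-1}]_{jj}$, so $|r_j|\le C/\eta$. Then (D.1) and (D.2) give $\hat s(1+\hat t)\to1$. Since $s(1+t)=1$, for small $\eta$ the variable $\Lambda(\eta m)$ converges in probability to a constant below $\delta/2$.

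At this scale $\hat s$ and $\hat t$ are bounded, and changing one sample changes them by $O(1/(\eta m))$. By the bounded differences inequality, the event $\Omega=\{\Lambda(\eta m)<\delta\}$ fails with exponentially small probability. The quantities in the lemma are always $O(m)$, so we may work on $\Omega$.

**Step 3: descent.** Let $K_*$ be the smallest $K\ge1$ such that $\Lambda\le\delta$ on $[K,\eta m]$. For $K\in[K_*,\eta m]$ we have $|\operatorname{Tr}G|\le C$ and $|1+\hat t|\ge1/C$. The errors of Step 1 are then at most $CZ_jK^{-1/4}$. In particular, $|r_j|\le C$ if $K\ge C_0Z_j^4$, for a large constant $C_0$.

The function $-r_j/z$ is the Stieltjes transform $g$ of a probability measure. The inequality $|g'|\le|g|/\Im z$ gives $|r_j(\mathrm iK)|\le C(K'/K)|r_j(\mathrm iK')|$ for $K\le K'\le m$. Choosing $K'=\min(\eta m,\max(K,C_0Z_j^4))$, we obtain

$$|r_j(\mathrm iK)|\le C_\eta Z_j^4\qquad\text{for all }K\in[K_*,\eta m].$$

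Now apply (D.1) to $B_{\hat s}$. Replacing $z$ by $E_m$ there costs at most $C(K/m)\sqrt n\,\|G\|_F\le C\sqrt{K/m}$. For $B\in\{I,\Sigma,A\}$ we obtain

$$\Big|\operatorname{Tr}BG-\frac1m\operatorname{Tr}B(\hat s\Sigma-E_m)^{-1}\Big|\le C_\eta\Xi K^{-1/4}+C\sqrt{K/m}.\tag{D.3}$$

For $B=I$, this says that $\hat s$ solves (2.2) at $z=E$ up to an error of the same size, plus a deterministic $o(1)$. The root $s$ is simple and $\delta$ is small, so $|\hat s-s|$ is bounded by a constant multiple of this error. Using (D.3) for $B=\Sigma$ and $B=A$, we conclude that

$$\Lambda(K)+\Big|\operatorname{Tr}AG-\frac1m\operatorname{Tr}A\Pi\Big|\le C_\eta\Xi K^{-1/4}+C\sqrt{K/m}+o(1),\tag{D.4}$$

where $C$ does not depend on $\eta$. The second identity in (D.1) gives

$$|r_m-s|\le C_\eta Z_m^5K^{-1/4}+C\Lambda(K).$$

We take $\eta$ so small that $C\sqrt\eta\le\delta/4$ in (D.4). If $K_*>1$, then $\Lambda(K_*)=\delta$ by continuity, and (D.4) forces $K_*\le C\Xi^4$. Here and below $C$ may depend on $\delta$ and $\eta$.

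**Step 4: below $K_*$.** For $1\le K<K_*$, the resolvent identity gives

$$|\operatorname{Tr}A(G(\mathrm iK)-G(\mathrm iK_*))|\le K_*^2\,\|G(\mathrm iK_*)\|_F^2\le CK_*.$$

We also have $|r_m(\mathrm iK)|\le CK_*Z_m^4$ and $1\le(K_*/K)^{1/4}$. Combining this with Step 3, we see that for each fixed $K\ge1$ both errors in the lemma are at most $C\,\Xi^5Z_m^5K^{-1/4}+o(1)$ on $\Omega$. The moment bounds of Step 1 complete the proof. ∎
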